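# A Short Proof of the Eubank–Speckman Theorem on Confidence Bands in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

A short proof is given that the bias-corrected confidence bands of Eubank and Speckman (1993) have asymptotically exact coverage. The setting is an equally spaced design with independent identically distributed errors, a periodic regression curve with Hölder continuous second derivative, and smooth kernels of compact support. The bandwidth may be data-driven, provided that its ratio to a fixed multiple of $n^{-1/5}$ tends to 1 at a polynomial rate. Nonnormal errors, the discrete design, and the random bandwidth are handled together, as small changes in the time argument of one Wiener process. The Gaussian extreme value limit is then derived directly. The errors need only have more than $5/2$ moments, in place of more than 19, and an example shows that a finite variance is not enough.

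KEY WORDS: Bias correction; Data-driven bandwidth; Gumbel limit; Kernel estimators; Skorokhod embedding.

## 1. INTRODUCTION

A confidence band for a regression curve is most useful when it can be built from the estimator and bandwidth that were actually fitted to the data. Eubank and Speckman (1993) showed how to do this for kernel estimators. Their band is easy to compute, but its justification is long. In this article we give a simpler one.

Suppose that

$$y_r=\mu(t_r)+\varepsilon_r,\qquad t_r=r/n,\quad r=1,\ldots,n, \tag{1}$$

with $\mu$ smooth and periodic and with independent identically distributed errors of mean 0 and variance $\sigma^2>0$. The coverage of a band is governed by the largest deviation of its center from $\mu$. To find the limit law of this deviation, one must pass to a Gaussian process, allow for a bandwidth that depends on the errors, control the bias correction, and obtain the law of the Gaussian maximum.

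Eubank and Speckman carried out these steps in seven lemmas. They quoted a strong approximation theorem from Csörgő and Révész (1981) and an extreme value theorem from Bickel and Rosenblatt (1973). For the random bandwidth they placed grids on both location and bandwidth and applied a high-order moment inequality at every grid point. This is the source of their 19 moments. Parallel arguments were then needed for the bias correction.

Stadtmüller (1986) had earlier combined strong approximation with summation by parts. The same general route was taken, for deterministic bandwidths, by Wu and Zhao (2007) and Cai, Liu, Wang, and Yang (2019). Xia (1998) developed bias-corrected bands for local polynomial fits, and Kim and Choi (2026) did so for additive models, again by a Gaussian approximation followed by an extreme value limit.

Einmahl and Mason (2005) accommodated data-driven bandwidths through empirical process bounds, which give rates but not limit laws. Chernozhukov, Chetverikov, and Kato (2014) and Proksch, Bissantz, and Holzmann (2020) avoided extreme value theory by simulating critical values. That approach does not by itself justify the explicit critical value at issue here.

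Our proof rests on one observation. After summation by parts, the bandwidth enters the main noise term only through the time argument of the partial sum process. By Skorokhod's embedding, that process is itself a Wiener process with a slightly perturbed time argument. Hölder continuity of the Wiener path therefore removes both perturbations in a single inequality. The inequality holds path by path, so the dependence of the bandwidth on the data plays no role. We then obtain the Gaussian limit from a last-exceedance decomposition and Fatou's lemma. No strong approximation theorem or extreme value theorem is quoted.

The theorem is stated in Section 2, and its moment condition is examined in Section 3. Section 4 contains a summary. The proof is in the Appendix.

## 2. BIAS-CORRECTED CONFIDENCE BANDS

Let $\mu$ be twice continuously differentiable on $[0,1]$, with

$$\mu^{(j)}(0)=\mu^{(j)}(1),\qquad j=0,1,2. \tag{2}$$

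Following Eubank and Speckman, we extend $\mu$ and the data periodically. Thus $t_r=r/n$ and $y_{r+n}=y_r$ for all integers $r$, and $\sum_r$ denotes a sum over all integers.

Let $K$ and $K^*$ vanish outside $[-1,1]$ and satisfy

$$\int K=1,\quad \int vK(v)\,dv=0,\quad \int K^*=\int vK^*(v)\,dv=0,\quad \int v^2K^*(v)\,dv=2. \tag{3}$$

Put $B=\frac12\int v^2K(v)\,dv$ and $V^2=\int K^2$. The estimator and its bias correction are

$$\mu_\lambda(t)=\frac1{n\lambda}\sum_r y_rK\Big(\frac{t-t_r}{\lambda}\Big),\qquad b_\lambda(t)=\frac{B\lambda^2}{ng^3}\sum_r y_rK^*\Big(\frac{t-t_r}{g}\Big), \tag{4}$$

where $g=\lambda^{5/7}$. The bandwidth $\hat\lambda$ is a function of the data that estimates $\lambda_0=c_0n^{-1/5}$, for a constant $c_0>0$.

*Theorem.* Suppose that (1)–(3) hold and that

(a) $E|\varepsilon_1|^p<\infty$ for some $p>5/2$;

(b) $\mu''$ is Hölder continuous of some order $\nu>0$;

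(c) $K$ is continuous on the line, its restriction to $[-1,1]$ is twice continuously differentiable, and $K^*$ has bounded variation;

(d) $\hat\lambda/\lambda_0-1=O_p(n^{-\eta})$ for some $\eta>0$.

For $0<\alpha<1$, set

$$\omega=\frac1V\Big(\int_{-1}^1K'(v)^2\,dv\Big)^{1/2},\qquad C=\log\frac{\omega}{2\pi},\qquad x_\alpha=-\log\Big(\frac{-\log(1-\alpha)}2\Big)$$

and

$$l^*_\alpha=\frac{\sigma V}{\sqrt{n\hat\lambda}}\bigg\{\sqrt{-2\log\hat\lambda}+\frac{C+x_\alpha}{\sqrt{-2\log\hat\lambda}}\bigg\}. \tag{5}$$

Then

$$\lim_{n\to\infty}P\Big(\sup_{0\le t\le1}|\mu_{\hat\lambda}(t)-b_{\hat\lambda}(t)-\mu(t)|\le l^*_\alpha\Big)=1-\alpha. \tag{6}$$

The theorem of Eubank and Speckman is the case where $p>19$, $\eta=1/10$, $c_0=[\sigma^2V^2/(4B^2\int_0^1\mu''^2)]^{1/5}$, and both kernels are twice continuously differentiable. Their proof expands $K$ across the ends of its support, so that smoothness there includes $K(\pm1)=0$. Condition (c) also admits the Epanechnikov kernel used in their simulations.

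The proof shows that $\sigma$ in (5) may be replaced by any estimator with $\hat\sigma/\sigma-1=o_p(1/\log n)$.

## 3. THE MOMENT CONDITION

The exponent $5/2$ is familiar from uniform convergence rates for deterministic bandwidths of order $n^{-1/5}$ (cf. Mack and Silverman 1982). Eubank and Speckman conjectured that a finite variance would suffice for their theorem. The following example, which is not used in the Appendix, shows that no moment of order below $5/2$ suffices.

*Proposition.* Assume (1)–(3), (b), and (c), with $K(0)\ne0$ and $\hat\lambda=\lambda_0$. Let the errors be symmetric, with $P(|\varepsilon_1|>z)=z^{-\kappa}$ for $z\ge1$, where $2<\kappa<5/2$. Then the probability in (6) tends to 0.

*Proof.* The coefficient of $\varepsilon_r$ in $\mu_{\lambda_0}(t_r)-b_{\lambda_0}(t_r)$ is a number $w_n\sim K(0)/(n\lambda_0)$. Hence $l^*_\alpha/|w_n|=O(n^{2/5}\sqrt{\log n})$, and so $nP(|w_n\varepsilon_1|>l^*_\alpha)\to\infty$.

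Fix $m$ disjoint closed intervals of positive length in $(0,1)$. With probability tending to 1, each contains a design point with $|w_n\varepsilon_r|>l^*_\alpha$. Select the first such point in each interval. Condition on all the $|\varepsilon_r|$ and on the signs of the unselected errors.

For large $n$, the deviation at a selected point involves its own sign and none of the other selected signs. Its two possible values differ by more than $2l^*_\alpha$, so at most one lies in $[-l^*_\alpha,l^*_\alpha]$. The coverage is therefore at most $2^{-m}+o(1)$, and $m$ is arbitrary. ∎

## 4. SUMMARY AND CONCLUSIONS

We have proved the Eubank–Speckman theorem, under weaker assumptions, from three textbook facts about sums and Wiener processes. One inequality, (A.3), takes the place of the successive Gaussian approximations and the partition of the bandwidth range. The noise in the bias correction requires only that the normalized partial sums be bounded in probability. The Gaussian limit requires neither a comparison inequality nor a second moment calculation for level crossings.

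Like the original theorem, the result concerns a fixed periodic curve, an equally spaced design, and identically distributed errors. Condition (d) remains an assumption, and verifying it for a particular bandwidth selector may require more moments than (a). We have not treated the borderline case $p=5/2$.

## APPENDIX: PROOF OF THE THEOREM

We may take $\sigma=1$, $p\le4$, and $\nu\le1$. The following standard facts will be used.

(I) *Skorokhod's embedding.* On a suitable probability space there are a Wiener process $\mathcal W$ and times $0=T_0\le T_1\le\cdots$ such that the variables $\mathcal W(T_r)-\mathcal W(T_{r-1})$ are independent copies of $\varepsilon_1$. The differences $T_r-T_{r-1}$ are independent and identically distributed, with mean 1 and a finite moment of order $p/2$. See Billingsley (1995, thm. 37.7) for $p=4$, and Hall and Heyde (1980, thm. A.1) for the general moment bound.

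(II) If $U_1,U_2,\ldots$ are independent and identically distributed with mean 0 and $E|U_1|^s<\infty$, $1<s\le2$, then $\max_{k\le n}|U_1+\cdots+U_k|=O_p(n^{1/s})$. This follows from Kolmogorov's inequality if $s=2$ and from the Marcinkiewicz–Zygmund strong law if $s<2$ (Durrett 2019, sec. 2.5).

(III) On a bounded interval, a Wiener path is almost surely Hölder continuous of every order $\gamma<1/2$ (Durrett 2019, sec. 7.1).

For the original theorem, only the cases $p=4$ and $s=2$ are needed.

Realize the errors as in (I), and compute $\hat\lambda$ from the resulting data. For $0\le z\le1$, put

$$S(z)=n^{-1/2}\sum_{1\le r\le nz}\varepsilon_r,\qquad W(z)=n^{-1/2}\,\mathcal W(nz).$$

Extend both functions to the line by the rule $f(z+1)=f(z)+f(1)$. Then $S$ is a right-continuous step function with jump $n^{-1/2}\varepsilon_r$ at $t_r$ for every integer $r$. Write $\|f\|=\sup_{0\le t\le1}|f(t)|$, and define

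$$G(t)=\int_{-1}^1W(t-\lambda_0v)K'(v)\,dv,\qquad M_n=\frac{\|G\|}{V\sqrt{\lambda_0}},\qquad a=\sqrt{-2\log\lambda_0}.$$

Call a quantity *negligible* if it is $O_p(n^{-1/10-\theta})$ for some $\theta>0$.

We show in Lemmas 1 and 2 that

$$\big\|\sqrt n\,\hat\lambda\,(\mu_{\hat\lambda}-b_{\hat\lambda}-\mu)-G\big\|\quad\text{is negligible}, \tag{A.1}$$

and in Lemmas 3 and 4 that, for every real $x$,

$$P\big(a(M_n-a)-C\le x\big)\to\exp(-2e^{-x}). \tag{A.2}$$

These two statements give the theorem. Indeed, multiply the inequality in (6) by $\sqrt n\,\hat\lambda/(V\sqrt{\lambda_0})$. By (A.1), its left side becomes $M_n+o_p(1/a)$. By (d), its right side becomes $a+(C+x_\alpha)/a+o_p(1/a)$, and an extra factor $1+o_p(1/\log n)$ would not change this. Slutsky's theorem and (A.2) now give the limit $\exp(-2e^{-x_\alpha})=1-\alpha$.

The first lemma uses the embedding in the manner of Strassen (1964), with the bandwidth error included in the time change.

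*Lemma 1.* The supremum of $|S(t-\hat\lambda v)-W(t-\lambda_0v)|$ over $0\le t\le1$ and $|v|\le1$ is negligible. Also, $\sup_{[-1,2]}|S|=O_p(1)$.

*Proof.* For $0\le z\le1$ we have $S(z)=n^{-1/2}\,\mathcal W(n\tau(z))$, where $\tau(z)=T_{\lfloor nz\rfloor}/n$. By (II),

$$\Delta=\sup_{0\le z\le1}|\tau(z)-z|=O_p(n^{2/p-1}).$$

Thus both $\Delta$ and $|\hat\lambda-\lambda_0|$ are $O_p(n^{-\beta})$, with $\beta=\min(1-2/p,\ 1/5+\eta)>1/5$. Choose $\gamma<1/2$ so that $\beta\gamma>1/10$.

Let $H$ be the Hölder constant of order $\gamma$ of the Wiener process $z\mapsto n^{-1/2}\,\mathcal W(nz)$ on $[0,2]$. It is finite by (III) and its law does not depend on $n$, so $H=O_p(1)$. When $\Delta\le1$, we have $|S-W|\le H\Delta^\gamma$ on $[0,1]$. The extension to $[-1,2]$ at most doubles this bound and at most triples the Hölder constant of $W$. Hence, with probability tending to 1,

$$|S(z)-W(z')|\le2H\Delta^\gamma+3H|z-z'|^\gamma\qquad\text{for all } z,z'\in[-1,2]. \tag{A.3}$$

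Take $z=t-\hat\lambda v$ and $z'=t-\lambda_0v$ for the first assertion, and $z'=0$ for the second. ∎

*Lemma 2.* Statement (A.1) holds.

*Proof.* Write $\lambda=\hat\lambda$ and $g=\lambda^{5/7}$. We may assume that $n\ge2$ and $0<\lambda\le g\le1/2$. Let $D(t)$ be the value of $\mu_\lambda(t)-b_\lambda(t)-\mu(t)$ when each $y_r$ in (4) is replaced by $\mu(t_r)$. Then $\sqrt n\,\lambda(\mu_\lambda-b_\lambda-\mu)(t)$ equals

$$\frac1{\sqrt n}\sum_r\varepsilon_rK\Big(\frac{t-t_r}\lambda\Big)-\frac{B\lambda^{6/7}}{\sqrt n}\sum_r\varepsilon_rK^*\Big(\frac{t-t_r}g\Big)+\sqrt n\,\lambda D(t). \tag{A.4}$$

Let $(f,h)$ be either $(K,\lambda)$ or $(K^*,g)$, and put $f_r=f((t-t_r)/h)$. Summation by parts gives

$$n^{-1/2}\sum_r\varepsilon_rf_r=\sum_rS(t_r)(f_r-f_{r+1}), \tag{A.5}$$

and only points $t_r\in[-1,2]$ contribute.

For $f=K$, the difference $f_r-f_{r+1}$ is the integral of $K'$ over those $v$ with $t_r\le t-\lambda v<t_{r+1}$. So the first term of (A.4) is exactly $\int_{-1}^1S(t-\lambda v)K'(v)\,dv$. By Lemma 1, its uniform distance from $G$ is negligible.

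For $f=K^*$, the sum (A.5) is bounded by $\sup_{[-1,2]}|S|$ times the total variation of $K^*$. So the second term of (A.4) is $O_p(n^{-6/35})$ uniformly in $t$. This is negligible because $6/35>1/10$.

For the third term, observe that $(nh)^{-1}\sum_r\mu(t_r)f_r$ is a Riemann sum of mesh $1/(nh)$ for the function $v\mapsto\mu(t-hv)f(v)$. The total variation of this function is bounded uniformly in $t$ and $h$, so the sum is within $O(1/(nh))$ of the integral. By (2) and (b), uniformly for $|v|\le1$,

$$\mu(t-hv)=\mu(t)-hv\mu'(t)+\tfrac12h^2v^2\mu''(t)+O(h^{2+\nu}).$$

Integrating against the two kernels and using (3), we obtain

$$D(t)=B\lambda^2\mu''(t)+O\Big(\lambda^{2+\nu}+\frac1{n\lambda}\Big)-B\lambda^2\Big[\mu''(t)+O\Big(g^\nu+\frac1{ng^3}\Big)\Big]=O\Big(\lambda^2g^\nu+\frac1{n\lambda}\Big).$$

The constants do not depend on $t$, $n$, or $\lambda$. Thus $\sqrt n\,\lambda\|D\|=O_p(n^{-1/10-\nu/7}+n^{-1/2})$, which is negligible. ∎

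It remains to prove (A.2). Limits of this type go back to Cramér (1965) and Bickel and Rosenblatt (1973); see also Leadbetter, Lindgren, and Rootzén (1983, chaps. 7–8). We give a direct argument.

Let $W_0$ be a two-sided Wiener process, and define

$$X(s)=\frac1V\int_{s-1}^{s+1}W_0(z)K'(s-z)\,dz=\frac1V\int K(s-z)\,dW_0(z).$$

The first form and Leibniz's rule show that $X$ has continuously differentiable paths. The second shows that $X$ is a centered stationary Gaussian process with variance 1 and covariance $\rho(s)=V^{-2}\int K(v)K(v+s)\,dv$. Because $K$ is Lipschitz, dominated convergence gives

$$1-\rho(s)=\frac1{2V^2}\int[K(v+s)-K(v)]^2\,dv\sim\frac{\omega^2s^2}2\qquad\text{as } s\to0. \tag{A.6}$$

Moreover, $|\rho(s)|<1$ for $s\ne0$, since equality in the Cauchy–Schwarz inequality would make $|K|$ periodic.

Now write

$$X(s)=\rho(s)X(0)+R(s).$$

The process $R$ is uncorrelated with $X(0)$ and hence independent of it. We have $R(0)=0$, and $R(s)$ is $N(0,1-\rho(s)^2)$. By (A.6), the derivative $R'(0)$ exists and is $N(0,\omega^2)$.

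In the next lemma, the upper bound is that of Rice (1945). The lower bound adapts the first-passage idea of Durbin (1985) and Rychlik (1987), together with the conditioning on a high value used by Kac and Slepian (1959).

*Lemma 3.* For fixed $L>0$, let $Q_L(u)=P(\max_{[0,L]}|X|>u)$. Then

$$Q_L(u)\sim\frac{L\omega}{\pi}e^{-u^2/2}\qquad\text{as } u\to\infty.$$

*Proof.* With $\phi$ the standard normal density, the claim is that $Q_L(u)/\phi(u)\to2L\omega/\sqrt{2\pi}$. Let $m$ be a positive integer, and put $q=L/m$.

*Upper bound.* Consider the last of the points $0,q,\ldots,mq$ at which $|X|>u$. By stationarity and symmetry,

$$P\Big(\max_{0\le j\le m}|X(jq)|>u\Big)\le P(|X(0)|>u)+2mP\big(X(0)>u\ge X(q)\big).$$

For small $q$, the last event says that $u<X(0)\le(u-R(q))/\rho(q)$. Conditioning on $R(q)$ shows that its probability is at most

$$\frac{\phi(u)}{\rho(q)}E\big[u(1-\rho(q))-R(q)\big]^+\le\frac{\phi(u)}{\rho(q)}\bigg\{u(1-\rho(q))+\sqrt{\frac{1-\rho(q)^2}{2\pi}}\bigg\}.$$

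Keep $u>0$ fixed and let $m\to\infty$ through powers of 2. Continuity of the paths and (A.6) give

$$Q_L(u)\le\frac{2\phi(u)}u+\frac{2L\omega}{\sqrt{2\pi}}\,\phi(u).$$

*Lower bound.* Now take $m=\lceil u^2\rceil$, so that $uq\to0$ as $u\to\infty$. The $m$ events

$$\big\{|X(jq)|>u,\ \text{and}\ |X(jq+s)|\le u\text{ for all }s\in[q,L]\big\},\qquad j=0,\ldots,m-1,$$

are disjoint and equally likely, and each implies $\max_{[0,L]}|X|>u$. Use symmetry and condition on $X(0)=u+qz$ in the event with $j=0$. This gives

$$\frac{Q_L(u)}{\phi(u)}\ge2L\int_0^\infty\frac{\phi(u+qz)}{\phi(u)}P(A_{u,z})\,dz, \tag{A.7}$$

where

$$A_{u,z}=\big\{|\rho(s)(u+qz)+R(s)|\le u\text{ for all }s\in[q,L]\big\}.$$

Fix $z>0$ and a path of $R$ with $R'(0)<-z$. We claim that this path belongs to $A_{u,z}$ for all large $u$. Choose $\delta\in(0,L)$ so that $\rho(s)\ge0$ and $-1\le R(s)\le-zs$ on $[0,\delta]$. For $q\le s\le\delta$,

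$$-1\le\rho(s)(u+qz)+R(s)\le u+qz-zs\le u.$$

On $[\delta,L]$, the path is bounded and $\max|\rho|<1$, so the required inequality holds there too once $u$ is large. This proves the claim.

Since $\phi(u+qz)/\phi(u)\to1$, Fatou's lemma applied to (A.7) yields

$$\liminf_{u\to\infty}\frac{Q_L(u)}{\phi(u)}\ge2L\int_0^\infty P(R'(0)<-z)\,dz=\frac{2L\omega}{\sqrt{2\pi}}.\qquad∎$$

The last step is the usual blocking argument for processes with a finite range of dependence (cf. Watson 1954).

*Lemma 4.* Statement (A.2) holds.

*Proof.* Put $N=1/\lambda_0$ and $u=a+(C+x)/a$. Then $Ne^{-u^2/2}\to e^{-C-x}=2\pi e^{-x}/\omega$. By Lemma 3, for every fixed $L>0$,

$$NQ_L(u)\to2Le^{-x}. \tag{A.8}$$

Let $Y(s)=G(\lambda_0s)/(V\sqrt{\lambda_0})$. Because $\int K'=0$, the value $Y(s)$ depends only on the increments of $W$ over $[\lambda_0(s-1),\lambda_0(s+1)]$. In particular, $Y$ has period $N$, and $M_n$ is the maximum of $|Y|$ over any period.

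Over any interval of length at most 1, the increments of $W$ are those of a Wiener process. (An interval that straddles an integer uses two nonoverlapping pieces of $[0,1]$.) By Brownian scaling, $Y$ therefore has the same law as $X$ on any interval of length at most $N-2$.

Fix $L$, and let $k=\lfloor N/(L+2)\rfloor$. Divide the period $[1,N+1]$ into $k$ blocks of length $L$, each followed by a gap of length 2, and a remainder of length less than $L+2$. The restrictions of $Y$ to the blocks depend on increments of $W$ over nonoverlapping subintervals of $[0,1]$, so they are independent. Hence, for large $n$,

$$0\le[1-Q_L(u)]^k-P(M_n\le u)\le kQ_2(u)+Q_{L+2}(u).$$

By (A.8), as $n\to\infty$ the power tends to $\exp\{-2e^{-x}L/(L+2)\}$ and the right side tends to $4e^{-x}/(L+2)$. Letting $L\to\infty$ gives $P(M_n\le u)\to\exp(-2e^{-x})$. This is (A.2), and the proof of the theorem is complete. ∎
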